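\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{TV}}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Stable image reconstruction by total variation minimization:\\ confining the logarithm to the far tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
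Needell and Ward proved that total variation minimization recovers an $N\times N$ image from $O(sL)$ linear measurements, where $L=\log(eN^2/s)$, with an error at most $L$ times the usual compressed sensing bound. For real images, with the same program and the same order of measurements, we remove this factor from the noise and from all gradient entries of rank up to $s\exp(cL^{2/3})$. On the remaining entries it becomes $L^{1/4}$. As a consequence, total variation minimization attains the minimax rate, with no logarithmic loss, on images whose gradients obey any summable power law. The main step is a geometric decay estimate for the reconstruction error from fine to coarse scales.
\end{abstract}

\section{Introduction}

A vector with few significant entries can be reconstructed from far fewer linear measurements than its dimension. Suppose that $x\in\R^d$ is observed as $y=\Phi x+\xi$ with $\|\xi\|_2\le\varepsilon$, where $\Phi$ is a normalized Gaussian matrix with at least $Cs\log(ed/s)$ rows. With high probability, for all $x$ and $\xi$, a vector $\hat x$ of least $\ell_1$ norm consistent with the data obeys
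\begin{equation}\label{eq:cs}
\|x-\hat x\|_2\le C\Big(\frac{\|x-x_s\|_1}{\sqrt s}+\varepsilon\Big),
\end{equation}
where $x_s$ retains the $s$ entries of $x$ of largest magnitude \cite{CRT}. For vectors whose $k$th largest entry is at most $k^{-1/p}$, with $0<p<1$, this yields an error of order $s^{1/2-1/p}+\varepsilon$. No method using the same number of measurements has a better rate \cite{FPRU}. We study how much of this optimality carries over to images.

\subsection{Imaging with compressed sensing}

For images, it is the gradient that is compressible. We regard $X\in\R^{N\times N}$ as a function on the grid graph, whose edges join horizontally or vertically adjacent pixels. The discrete gradient has one entry $(\nabla X)_\alpha=X(x')-X(x)$ for each edge $\alpha=(x,x')$, oriented toward the larger coordinate. The anisotropic total variation and the tails of the gradient are
\[
\tv X=\|\nabla X\|_1,\qquad \sigma_k(X)=\|\nabla X-(\nabla X)_k\|_1=\sum_{j>k}|\nabla X|_{(j)} .
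\]
Here $|\nabla X|_{(j)}$ is the $j$th largest magnitude of an entry, and all $\ell_p$ norms are entrywise. Given $y=\M X+\xi$ with $\|\xi\|_2\le\varepsilon$, one reconstructs by solving
\begin{equation}\tag{TV}
\hat X\in\argmin_Z\tv Z\quad\text{such that}\quad\|\M Z-y\|_2\le\varepsilon .
\end{equation}
Throughout, $N$ is a power of two, $1\le s\le N^2$ is an integer, and
\[
L=\log(eN^2/s).
\]
We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$.

Needell and Ward \cite{NW} constructed operators with $O(sL)$ rows for which, for every image,
\begin{equation}\label{eq:NW}
\|X-\hat X\|_2\lesssim L\Big(\frac{\sigma_s(X)}{\sqrt s}+\varepsilon\Big).
\end{equation}
They conjectured that the factor $L$, which has no counterpart in \eqref{eq:cs}, comes only from the proof.

\subsection{Contribution of this paper}

We prove the conjectured bound up to one extra term. That term involves neither the noise nor the $t$ largest gradient entries, where $t/s$ grows faster than every power of $L$.

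\begin{bigthm}\label{thm:A}
There are universal constants $c_0,C_1,C_2>0$ with the following property. Put $t=\lceil s\exp(c_0L^{2/3})\rceil$. There is a linear operator $\M:\R^{N\times N}\to\R^m$ with $m\le C_1sL$ such that, for every $X\in\R^{N\times N}$ and every $y=\M X+\xi$ with $\|\xi\|_2\le\varepsilon$, each solution of \textup{(TV)} satisfies
\begin{equation}\label{eq:A}
\|X-\hat X\|_2\le C_2\Big(\frac{\sigma_s(X)}{\sqrt s}+\varepsilon+L^{1/4}\,\frac{\sigma_t(X)}{\sqrt s}\Big).
\end{equation}
\end{bigthm}

The operator is a typical draw from a distribution with $\E\|\M Z\|_2^2=\|Z\|_2^2$ for all $Z$, so the gain in the noise term is not due to rescaling.

Since $\sigma_t\le\sigma_s$, the bound \eqref{eq:A} improves \eqref{eq:NW} for every real image. It has exactly the form \eqref{eq:cs} whenever $\sigma_t(X)\lesssim L^{-1/4}\sigma_s(X)$. Also, $L^{1/4}\lesssim\log^{3/8}(k/s)$ for $k>t$, so \eqref{eq:A} implies an estimate in which the resolution $N$ does not appear:
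\[
\|X-\hat X\|_2\lesssim\frac1{\sqrt s}\sum_{k>s}\log^{3/8}(ek/s)\,|\nabla X|_{(k)}+\varepsilon .
\]
In particular, (TV) is minimax optimal up to constants on all the classes $|\nabla X|_{(k)}\le k^{-1/p}$, $0<p<1$, with a single operator (Theorem~\ref{thm:power}). Theorem~\ref{thm:main} gives a more precise form of \eqref{eq:A}. It shows that fine texture also escapes the logarithm, and that the noise level need not be known.

\subsection{Previous work on TV minimization in compressed sensing}

The closest result is \eqref{eq:NW}, which was extended to higher dimensions in \cite{NW2}. The earlier bounds for (TV) without a logarithmic loss use more measurements. A second theorem of \cite{NW} assumes a restricted isometry property of order $s\log^3N$, and Krahmer and Ward \cite{KW} use $s\log^3(s)\log^5(N)$ Fourier samples. Cai and Xu \cite{CX} obtain exact recovery from $s\log^3N$ Gaussian measurements. Poon \cite{Poon} recovers a fixed image from $s\log N$ Fourier samples, with logarithmic factors in the error. See \cite{ADX} for further results on structured sampling and \cite{KKS} for a survey. Nonconvex methods are studied in \cite{XF,LCGHY}; the recent image error bound in \cite[Theorem 2.9]{LCGHY} still has the factor $\log(N^2/s)$ on both the tail and the noise.

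The proof of \eqref{eq:NW} first bounds $\tv{\hat X-X}$ and then applies a Sobolev inequality valid near the null space of $\M$. This allows the entire variation of the error to be present at every scale. We keep both steps, and add an argument showing that the error of a \emph{minimizer} has little variation at coarse scales.

Several of our tools come from elsewhere. Measuring wavelet bands separately goes back at least to \cite{TD}. Our bound on dual vectors is a version of the quotient property, which Wojtaszczyk \cite{Woj} used to treat unknown noise in $\ell_1$ minimization. Dual certificates are tested against level sets in \cite{CDPP}, and deleting small components of level sets is the grain filter of \cite{CM}. Our recursion is closed by Widman's hole-filling device \cite{Wid}. The exponents $2/3$ and $1/4$ come from the matching estimate of Leighton and Shor \cite{LS,Tal}, in the Gaussian form of Ding and Wirth \cite{DW}, which Zhang \cite{Zhang} has applied to total variation denoising.

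\subsection{Organization}

Section~\ref{sec:main} describes the measurements and states the results. Section~\ref{sec:grad} introduces a dual certificate and bounds the gradient error. Section~\ref{sec:decay} proves the decay across scales and deduces the main theorem. Power laws are treated in Section~\ref{sec:power}, and Section~\ref{sec:conc} concludes. The auxiliary statements of Section~\ref{sec:main} are proved in the appendix.

\section{Main results}\label{sec:main}

We begin with some facts about block averages. For a power of two $u\le N$, partition the grid into $u\times u$ squares, called \emph{$u$-cells}. Let $P_u$ be the orthogonal projection that replaces an image by its mean on each $u$-cell. For a cell $Q$, let $\|Z\|_{TV(Q)}$ be the sum of $|(\nabla Z)_\alpha|$ over the edges with both ends in $Q$. For a set $E$ of pixels, let $\partial E$ be the support of $\nabla\one_E$, and put $\Per(E)=|\partial E|=\tv{\one_E}$.

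\begin{lemma}\label{lem:basic}
Let $Q$ be a $u$-cell, $Z$ an image and $E$ a set of pixels.
\begin{enumerate}[(i)]
\item $\tv{P_uZ}\le\tv Z$, \ $\tv{P_uZ}\le4\|Z\|_1/u$, \ and \ $\|\nabla P_uZ\|_2\le\sqrt{8/u}\,\|Z\|_2$.
\item $\min(|Q\cap E|,|Q\setminus E|)\le\|\one_E\|_{TV(Q)}^2$, \ and \ $\|(I-P_u)\one_E\|_2^2\le u\Per(E)$.
\item If $Z$ is supported in $Q$ and has mean zero, then $\|Z\|_2\le\|Z\|_{TV(Q)}$. Moreover, its extension by zero to $\Z^2$ has total variation at most $7\|Z\|_{TV(Q)}$.
\end{enumerate}
\end{lemma}

The next statement is a consequence of the Leighton--Shor estimate.

\begin{proposition}\label{prop:LS}
For a power of two $q$ and a standard Gaussian $g\in\R^{q\times q}$, let
\[
\kappa(q)=\E\sup\{\ip gZ: Z\in\R^{q\times q}\text{ has mean zero},\ \tv Z\le1\}.
\]
Then $\kappa(q)\lesssim(\log q)^{3/4}$ for $q\ge2$.
\end{proposition}

We will simplify level sets by deleting their small components and filling their small holes.

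\begin{definition}
A set $E$ of pixels is \emph{$\rho$-coarse} if every connected component of $E$, and every connected component of its complement, has more than $9\rho^2$ pixels.
\end{definition}

\begin{lemma}\label{lem:coarse}
Let $\rho\le N/8$ be a power of two.
\begin{enumerate}[(i)]
\item For each set $E$ there is a $\rho$-coarse set $E'$ such that $\nabla\one_{E'}$ is obtained from $\nabla\one_E$ by setting some entries to zero, and $|E\triangle E'|\le3\rho\,(\Per(E)-\Per(E'))$.
\item If $E$ is $\rho$-coarse, then at most $9\Per(E)/\rho$ of the $\rho$-cells meet both $E$ and its complement.
\end{enumerate}
\end{lemma}

We fix one such $E'$ for each $E$ and call it the \emph{$\rho$-coarsening} of $E$.

\paragraph{The measurements.}
The construction involves constants $C_0\ge1$ and $c_0\in(0,1]$, to be fixed shortly. Let $r$, $K$ and $R$ be the least powers of two with
\[
r\ge\exp(c_0L^{2/3}),\qquad K\ge L,\qquad R\ge e^{L/8}.
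\]
Let $J\ge1$ be the least integer with $2^{J/2}\sqrt L\ge\kappa(R)$. By Proposition~\ref{prop:LS},
\begin{equation}\label{eq:J}
2^{J/2}\lesssim L^{1/4}.
\end{equation}
Define scales $r_0=1$ and $r_i=rK^{2i}$ for $1\le i\le J$, and write $q_i=r_{i+1}/r_i$ for $i<J$. Suppose that $L\ge L_0$, where $L_0$ is large in terms of $C_0$ and $c_0$. Then
\begin{equation}\label{eq:scales}
K^2\le q_i\le\exp(2c_0L^{2/3})\le R,\qquad Kr_J\le e^{L/16}\le N/8 .
\end{equation}
Set $\Lambda_i=P_{r_i}$ for $0\le i\le J$, set $\Lambda_{J+1}=0$, and let $\Pi_i=\Lambda_i-\Lambda_{i+1}$. Thus $\Pi_0,\dots,\Pi_J$ project onto consecutive bands of Haar wavelets, from fine to coarse. They are mutually orthogonal and sum to the identity. Put
\[
\lambda_i=2^{-i/2}\sqrt{C_0s},\qquad
\gamma_i=\begin{cases}\sqrt L,&i<J,\\ 2^{J/2}\sqrt L,&i=J,\end{cases}
\qquad m_i=\lceil\lambda_i^2\gamma_i^2\rceil .
\]
With independent standard Gaussian matrices $G_i\in\R^{m_i\times N^2}$, define
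\begin{equation}\label{eq:M}
\A_i=m_i^{-1/2}G_i\Pi_i,\qquad \M Z=(\A_0Z,\dots,\A_JZ).
\end{equation}
We have $s\sqrt L\lesssim m_i\le2C_0sL$. The total number of rows is at most $3C_0sL+J+1\le4C_0sL$, and $\E\|\M Z\|_2^2=\|Z\|_2^2$. If $L<L_0$ we take $\M$ to be the identity, which has $N^2\le e^{L_0}s$ rows.

Randomness enters only through the following proposition. In it,
$\|V\|_*=\sup\{\ip VZ:\tv Z\le1\}\in[0,\infty]$.

\begin{proposition}\label{prop:op}
There are universal constants $B\ge1$ and $c>0$ such that, for any $C_0\ge1$, $c_0\in(0,1]$ and $L\ge L_0(C_0,c_0)$, the following hold with probability at least $1-\exp(-cs\sqrt L)$.
\begin{enumerate}[(a)]
\item For $0\le i\le J$ and every image $Z$,
\[
\|\Pi_iZ\|_2\le B\big(\|\A_iZ\|_2+\lambda_i^{-1}\tv{\Lambda_iZ}\big).
\]
\item For $0\le i\le J$ and every $z\in\R^{m_i}$, we have $\|z\|_2\le B\lambda_i\|\A_i^*z\|_*$.
\item For $0\le i<J$ and every $Kr_{i+1}$-coarse set $E$,
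\[
\|\A_i\one_E\|_2\le B\sqrt{r_{i+1}\Per(E)}+\frac{\eta_i}{\lambda_i}\Per(E),
\qquad\text{where }\eta_i=\frac{B(\log q_i)^{3/4}}{\sqrt L}.
\]
\end{enumerate}
\end{proposition}

We now fix the constants. Take $C_0=128B^2$, and take $c_0$ with $B(2c_0)^{3/4}\le1/(16B)$. Then $\eta_0\le1/(16B)$ by \eqref{eq:scales}. For $i\ge1$ we have $q_i=K^2$, and $J\lesssim\log L$. Hence, for a large enough universal $L_0$,
\begin{equation}\label{eq:eta}
\sum_{i<J}\eta_i\le\frac1{8B}.
\end{equation}

Call an image $\hat X$ \emph{minimal} if $\tv{\hat X}\le\tv Z$ whenever $\M Z=\M\hat X$. Every solution of (TV) is minimal. The part of an image that incurs a logarithm is measured by
\begin{equation}\label{eq:tau}
\tau(X)=\inf_Y\Big(\sigma_{sr}(Y)+\frac{\|X-Y\|_1}{r}\Big).
\end{equation}
Taking $Y=X$ shows that $\tau(X)\le\sigma_{sr}(X)\le\sigma_t(X)\le\sigma_s(X)$.

\begin{theorem}\label{thm:main}
The operator $\M$ has at most $C_1sL$ rows. With probability at least $1-\exp(-cs\sqrt L)$, the following holds for every $X\in\R^{N\times N}$ and every minimal image $\hat X$. With $\nu=\|\M(\hat X-X)\|_2$,
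\begin{align}
\|\nabla X-\nabla\hat X\|_2&\lesssim\frac{\sigma_s(X)}{\sqrt s}+\nu,\label{eq:main1}\\
\tv{X-\hat X}&\lesssim\sigma_s(X)+\sqrt s\,\nu,\label{eq:main2}\\
\|X-\hat X\|_2&\lesssim\frac{\sigma_s(X)}{\sqrt s}+\nu+L^{1/4}\,\frac{\tau(X)}{\sqrt s}.\label{eq:main3}
\end{align}
\end{theorem}

A solution of (TV) has $\nu\le2\varepsilon$, so Theorem~\ref{thm:A} follows. The second result concerns the classes
\[
\mathcal W_p=\{X\in\R^{N\times N}:|\nabla X|_{(k)}\le k^{-1/p}\text{ for all }k\}.
\]

\begin{theorem}\label{thm:power}
There is a universal $C\ge1$ such that the following holds for $C\log(eN^2)\le m<N^2$. For a suitable $s$, the operator of Theorem~\ref{thm:A} has at most $m$ rows, and for all $0<p<1$ and all $X\in\mathcal W_p$ the solutions of \textup{(TV)} satisfy
\begin{equation}\label{eq:power}
\|X-\hat X\|_2\le C(p)\Big(\frac{\log(eN^2/m)}{m}\Big)^{1/p-1/2}+C_2\,\varepsilon .
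\end{equation}
Conversely, every reconstruction map based on any $m$ noiseless nonadaptive linear measurements has worst-case error at least $c(p)(\log(eN^2/m)/m)^{1/p-1/2}$ on $\mathcal W_p$. The positive constants $C(p)$ and $c(p)$ depend only on $p$.
\end{theorem}

\noindent{\bf Remarks.}

{\bf 1.} The noise level need not be known. By Proposition~\ref{prop:op}(b), $\M^*$ is injective, so $\M$ is onto. One may therefore minimize $\tv Z$ subject to $\M Z=y$, and Theorem~\ref{thm:main} applies with $\nu=\|\xi\|_2$.

{\bf 2.} The logarithm sees only a low-resolution copy of the image. Let $u$ be a power of two with $5u^2\le r$. Let $Y$ equal $X$ on the $u$-cells that contain one of the $s$ edges with the largest entries of $\nabla X$, and let $Y=P_uX$ elsewhere. Lemma~\ref{lem:basic}(iii) and Cauchy--Schwarz give $\|X-Y\|_1\le u\sigma_s(X)$. Also $\nabla Y$ and $\nabla P_uX$ differ on at most $4su^2$ edges. Hence
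\[
L^{1/4}\tau(X)\le L^{1/4}\sigma_{su^2}(P_uX)+L^{1/4}r^{-1/2}\sigma_s(X)\lesssim L^{1/4}\sigma_{su^2}(P_uX)+\sigma_s(X).
\]
So texture with mean zero on each $u$-cell incurs no logarithm, even if its gradient is dense.

{\bf 3.} The bounds \eqref{eq:main1} and \eqref{eq:main2} match those of \cite{NW}, and here they need no separate measurements of the gradient.

{\bf 4.} Our setting is narrower than that of \cite{NW} in two respects. We use the specific operator \eqref{eq:M}, and make no claim for general restricted isometries. Our level set argument also requires real images and the anisotropic seminorm. As $\M$ is real, a complex image can be recovered with the bound \eqref{eq:A} by solving (TV) separately for its real and imaginary parts.

\section{Stable gradient recovery for minimal images}\label{sec:grad}

If $L<L_0$, then $\nu=\|\hat X-X\|_2$ and $N\lesssim\sqrt s$, so Theorem~\ref{thm:main} is immediate. In this section and the next we assume that $L\ge L_0$ and that the conclusions of Proposition~\ref{prop:op} hold. Fix $X$ and a minimal image $\hat X\ne X$, and write
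\[
D=\hat X-X,\qquad \nu_i=\|\A_iD\|_2,\qquad \mu_i=2B\sum_{j=i}^J\lambda_j\nu_j,\qquad \omega=\frac{\sqrt s\,\|D\|_2}{K}.
\]
Then $\sum_i\nu_i^2=\nu^2$ and $\mu_0\lesssim\sqrt s\,\nu$. Terms of size $\omega$ will be absorbed at the end of the proof.

\begin{description}
\item[Dual certificate.] Since $\hat X$ minimizes the total variation on $\hat X+\ker\M$, some subgradient $V$ at $\hat X$ lies in the range of $\M^*$. That is,
\begin{equation}\label{eq:cert}
V=\sum_{i=0}^J\A_i^*z_i=\nabla^*\phi,\qquad\|\phi\|_\infty\le1,\qquad
\phi_\alpha=\sgn(\nabla\hat X)_\alpha\ \text{ if }(\nabla\hat X)_\alpha\neq0 .
\end{equation}
In particular $|\ip VZ|\le\tv Z$ for all $Z$, and $\ip V{\hat X}=\tv{\hat X}$. We have $\A_i^*z_i=\Pi_iV$, and $\tv{\Pi_iZ}\le2\tv Z$ by Lemma~\ref{lem:basic}(i). Thus $\|\A_i^*z_i\|_*\le2$, and Proposition~\ref{prop:op}(b) gives
\begin{equation}\label{eq:z}
\|z_i\|_2\le2B\lambda_i .
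\end{equation}

\item[Tube constraint.] The product $\A_j\Lambda_i$ equals $\A_j$ for $j\ge i$ and vanishes for $j<i$. By \eqref{eq:z},
\begin{equation}\label{eq:tube}
\ip V{\Lambda_iD}=\sum_{j\ge i}\ip{z_j}{\A_jD}\le\mu_i,\qquad0\le i\le J .
\end{equation}

\item[Cone constraint.] Taking $i=0$ gives $\tv{\hat X}=\ip VX+\ip VD\le\tv X+\mu_0$. Let $S$ index the $s$ largest entries of $\nabla X$. By the triangle inequality,
\[
\tv{\hat X}\ge\|(\nabla X)_S\|_1-\|(\nabla D)_S\|_1+\|(\nabla D)_{S^c}\|_1-\sigma_s(X).
\]
Together these give $\|(\nabla D)_{S^c}\|_1\le\|(\nabla D)_S\|_1+2\sigma_s(X)+\mu_0$, and so
\begin{equation}\label{eq:cone}
\tv D\le2\sqrt s\,\|\nabla D\|_2+2\sigma_s(X)+\mu_0 .
\end{equation}
\end{description}

Split $D=\Pi_0D+P_{r_1}D$. By Lemma~\ref{lem:basic}(i), Proposition~\ref{prop:op}(a), and the relations $r_1\ge K^2$ and $\lambda_0=B\sqrt{128s}$,
\[
\sqrt s\,\|\nabla D\|_2\le\sqrt{8s}\,\|\Pi_0D\|_2+\sqrt8\,\omega\le\sqrt{8s}\,B\nu+\tfrac14\tv D+\sqrt8\,\omega .
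\]
Combining this with \eqref{eq:cone}, we obtain
\begin{equation}\label{eq:grad}
\tv D+\sqrt s\,\|\nabla D\|_2\lesssim\sigma_s(X)+\sqrt s\,\nu+\omega .
\end{equation}
Apart from the term $\omega$, these are the bounds \eqref{eq:main1} and \eqref{eq:main2}.

\section{Decay of the reconstruction error across scales}\label{sec:decay}

Proposition~\ref{prop:op}(a) weakens by a factor $\sqrt2$ from each band to the next. The following theorem shows that the variation of the error falls by the larger factor $3/2$.

\begin{theorem}[Decay across scales]\label{thm:decay}
In the setting of Section~\ref{sec:grad}, for $0\le i\le J$,
\begin{equation}\label{eq:decay}
\tv{\Lambda_iD}\lesssim\Big(\frac23\Big)^i\big(\sigma_s(X)+\sqrt s\,\nu\big)+\sum_{j=1}^i\Big(\frac23\Big)^{i-j}\mu_j+\tau(X)+\omega .
\end{equation}
\end{theorem}

The idea is that the certificate pairs with a level set of the error to give nearly its perimeter. If the level set is coarse, the fine bands of $V$ supply at most about half of this amount, so $\Lambda_iV$ supplies the rest. But $\ip{\Lambda_iV}D$ is small by \eqref{eq:tube}. The contribution of the coarse level sets must therefore be cancelled by features of size near $r_i$, and those features are gone at the next scale.

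\begin{proof}
The case $i=0$ is \eqref{eq:grad}. For the other cases, fix an image $Y$ and put
\[
\tau=\sigma_{sr}(Y)+\|X-Y\|_1/r .
\]
It suffices to prove \eqref{eq:decay} with this $\tau$ in place of $\tau(X)$. Let $T$ index the $sr$ largest entries of $\nabla Y$, and let
\[
F=\hat X-Y=D+X-Y .
\]
For $\theta\in\R$ let $E^0_\theta=\{F>\theta\}$. For $1\le i\le J$ let $E^i_\theta$ be the $Kr_i$-coarsening of $E^{i-1}_\theta$, which exists by \eqref{eq:scales}. These sets are piecewise constant in $\theta$. For $0\le i\le J$ define
\[
\theta_i=\frac{\omega}{srK^{2i}},\qquad
U_i=\int_{-\theta_i}^{\theta_i}\one_{E^i_\theta}\,d\theta,\qquad
a_i=\int_{-\theta_i}^{\theta_i}\Per(E^i_\theta)\,d\theta .
\]
Lemma~\ref{lem:coarse}(i) gives $\tv{\one_{E_\theta^{i-1}}-\one_{E_\theta^i}}=\Per(E_\theta^{i-1})-\Per(E_\theta^i)$. Since $\theta_i\le\theta_{i-1}$, it follows that
\begin{equation}\label{eq:U}
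\tv{U_i}\le a_i,\qquad\tv{U_{i-1}-U_i}\le a_{i-1}-a_i .
\end{equation}

If an edge $\alpha$ belongs to $\partial E^i_\theta$, then $\theta$ lies between the values of $F$ at its ends, and $(\nabla\one_{E^i_\theta})_\alpha=\sgn(\nabla F)_\alpha$. In particular,
\begin{equation}\label{eq:levels}
\big|\{\theta\in[-\theta_i,\theta_i]:\alpha\in\partial E^i_\theta\}\big|\le\min\big(|(\nabla F)_\alpha|,\,2\theta_i\big).
\end{equation}
We use the bound $2\theta_0$ on the at most $2sr$ edges of $S\cup T$, and $|\nabla F|\le|\nabla D|+|\nabla X|+|\nabla Y|$ on the others. With \eqref{eq:grad}, this gives
\begin{equation}\label{eq:a0}
a_0\le4\omega+\tv D+\sigma_s(X)+\tau\lesssim\sigma_s(X)+\sqrt s\,\nu+\tau+\omega .
\end{equation}
Put $\delta=\omega+\tau+12a_0/K$, and fix $1\le i\le J$.

\begin{description}
\item[Approximation at scale $r_i$.] We claim that
\begin{equation}\label{eq:approx}
\tv{\Lambda_i(D-U_{i-1})}\le\delta .
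\end{equation}
Let $h=\theta_{i-1}$, and let $\chi(x)=\max(-h,\min(x,h))$ act pixelwise. The function $\chi$ is $1$-Lipschitz and satisfies $|x-\chi(x)|\le x^2/(4h)$. Since $\|D\|_2^2/h=\omega r_i$,
\[
\|D-\chi(F)\|_1\le\|D-\chi(D)\|_1+\|X-Y\|_1\le\tfrac14\omega r_i+r\tau .
\]
Next, $\chi(F)+h=\int_{-h}^h\one_{E^0_\theta}\,d\theta$. Summing Lemma~\ref{lem:coarse}(i) over the first $i-1$ coarsenings gives $|E^0_\theta\triangle E^{i-1}_\theta|\le3Kr_{i-1}\Per(E^0_\theta)$, and $Kr_{i-1}\le r_i/K$. Therefore
\[
\|\chi(F)+h-U_{i-1}\|_1\le3r_ia_0/K .
\]
Adding the constant $h$ does not change the left side of \eqref{eq:approx}. By Lemma~\ref{lem:basic}(i), that side is at most
\[
\frac4{r_i}\|D+h-U_{i-1}\|_1\le\omega+\frac{4\tau}{K^2}+\frac{12a_0}K\le\delta .
\]

\item[The certificate on coarse level sets.] Let $\alpha\in\partial E^i_\theta$. If $|(\nabla F)_\alpha|>|(\nabla Y)_\alpha|$, then $(\nabla\hat X)_\alpha=(\nabla F)_\alpha+(\nabla Y)_\alpha$ is nonzero and has the sign of $(\nabla F)_\alpha$. In that case $\phi_\alpha(\nabla\one_{E^i_\theta})_\alpha=1$ by \eqref{eq:cert}. On the other edges of $\partial E^i_\theta$ this product is at least $-1$. Integrating in $\theta$ and applying \eqref{eq:levels} to those other edges, we get
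\begin{equation}\label{eq:full}
\ip V{U_i}\ge a_i-2\sum_\alpha\min\big(|(\nabla Y)_\alpha|,2\theta_i\big)
\ge a_i-4sr\theta_i-2\sigma_{sr}(Y)\ge a_i-4\omega-2\tau .
\end{equation}

\item[The share of the fine bands.] Let $E=E^i_\theta$ and $\ell=\Per(E)$. The set $E$ is $Kr_{j+1}$-coarse for every $j<i$. By Proposition~\ref{prop:op}(c), \eqref{eq:z} and \eqref{eq:eta},
\begin{align*}
\ip V{(I-\Lambda_i)\one_E}=\sum_{j<i}\ip{z_j}{\A_j\one_E}
&\le2B^2\sqrt{r_i\ell}\,\sum_{j<i}\lambda_j+2B\ell\sum_{j<i}\eta_j\\
&\le C\sqrt{sr_i\ell}+\frac\ell4\ \le\ C^2sr_i+\frac\ell2 .
\end{align*}
Integrate over $|\theta|\le\theta_i$, use $sr_i\theta_i=\omega$, and subtract the result from \eqref{eq:full}. For a universal $C'$, this gives
\begin{equation}\label{eq:half}
\ip V{\Lambda_iU_i}\ge\tfrac12a_i-C'\delta .
\end{equation}

\item[Hole filling.] Write $D=U_i+(U_{i-1}-U_i)+(D-U_{i-1})$, and recall that $|\ip V{\Lambda_iZ}|\le\tv{\Lambda_iZ}\le\tv Z$. By \eqref{eq:tube}, \eqref{eq:half}, \eqref{eq:U} and \eqref{eq:approx},
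\[
\mu_i\ge\ip V{\Lambda_iD}\ge\tfrac12a_i-(a_{i-1}-a_i)-(C'+1)\delta .
\]
Hence
\begin{equation}\label{eq:rec}
a_i\le\tfrac23\big(a_{i-1}+\mu_i+(C'+1)\delta\big).
\end{equation}
\end{description}

By \eqref{eq:U} and \eqref{eq:approx}, we have $\tv{\Lambda_iD}\le a_{i-1}+\delta$. Iterating \eqref{eq:rec} therefore yields
\[
\tv{\Lambda_iD}\lesssim\Big(\frac23\Big)^ia_0+\sum_{j=1}^{i}\Big(\frac23\Big)^{i-j}\mu_j+\omega+\tau+\frac{a_0}K .
\]
By \eqref{eq:J}, $1/K\lesssim2^{-J}\le(2/3)^i$, so the last term is dominated by the first. Substituting \eqref{eq:a0} proves \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\beta=2\sqrt2/3<1$. Proposition~\ref{prop:op}(a) and Theorem~\ref{thm:decay} give, for $0\le i\le J$,
\[
\|\Pi_iD\|_2\lesssim\nu_i+\beta^i\Big(\frac{\sigma_s(X)}{\sqrt s}+\nu\Big)+\sum_{j=1}^i\beta^{i-j}\frac{\mu_j}{\lambda_j}+2^{i/2}\,\frac{\tau(X)+\omega}{\sqrt s}.
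\]
Now take the $\ell_2$ norm over $i$. Since $\mu_j/\lambda_j=2B\sum_{k\ge j}2^{-(k-j)/2}\nu_k$, two applications of Young's convolution inequality bound the contribution of the third term by $C\nu$. Using the orthogonality of the bands and \eqref{eq:J}, we find
\[
\|D\|_2\le C\Big(\frac{\sigma_s(X)}{\sqrt s}+\nu+L^{1/4}\frac{\tau(X)}{\sqrt s}\Big)+\frac{CL^{1/4}}K\|D\|_2 .
\]
The constant $C$ does not increase with $L_0$, and $K\ge L$. For $L_0$ large, the last term is thus at most $\frac12\|D\|_2$. This proves \eqref{eq:main3}.

As $\tau(X)\le\sigma_s(X)$, the bound \eqref{eq:main3} implies $\omega\lesssim\sigma_s(X)+\sqrt s\,\nu$. Then \eqref{eq:main1} and \eqref{eq:main2} follow from \eqref{eq:grad}. \qed

\section{Proof of Theorem~\ref{thm:power}}\label{sec:power}

\begin{description}
\item[Upper bound.] Put $\ell=\log(eN^2/m)\ge1$ and $s=\lfloor c'm/\ell\rfloor$, where $c'\in(0,1)$ is a small universal constant. If $C\ge1/c'$, then $s\ge1$ and hence $s\ge c'm/(2\ell)$. The function $x\log(eN^2/x)$ increases on $(0,N^2]$, so
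\[
sL\le\frac{c'm}\ell\big(\ell+\log(\ell/c')\big)\le c'\big(2+\log(1/c')\big)m\le m/C_1
\]
for $c'$ small. The operator of Theorem~\ref{thm:A} therefore has at most $m$ rows. For $X\in\mathcal W_p$ we have $\sigma_k(X)\le\frac p{1-p}k^{1-1/p}$, whence
\[
\frac{\sigma_s(X)+L^{1/4}\sigma_t(X)}{\sqrt s}\le\frac p{1-p}\,s^{1/2-1/p}\Big(1+L^{1/4}e^{-c_0(1/p-1)L^{2/3}}\Big).
\]
For each $p<1$ the last factor is bounded over $L\ge1$. Now \eqref{eq:power} follows from \eqref{eq:A}.

\item[Lower bound.] We use the Gelfand width estimate of \cite[Theorem 1.1]{FPRU}: for $0<p\le1$ and $m<d$, every subspace of $\R^d$ of codimension at most $m$ contains a vector $Z$ with
\[
\|Z\|_p\le1,\qquad\|Z\|_2\ge c(p)\min\{1,\log(ed/m)/m\}^{1/p-1/2}.
\]
Apply this with $d=N^2$ to the null space of the measurements. Each pixel lies on at most four edges, so $k|\nabla Z|_{(k)}^p\le\|\nabla Z\|_p^p\le4$. The images $\pm4^{-1/p}Z$ thus belong to $\mathcal W_p$ and produce the same data. On one of them, any reconstruction map has error at least $4^{-1/p}\|Z\|_2$. \qed
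\end{description}

\section{Conclusion}\label{sec:conc}

With $O(s\log(eN^2/s))$ suitably distributed Gaussian measurements, total variation minimization is as robust to noise as $\ell_1$ minimization is for sparse vectors, and it has the same optimal rates under power-law decay. A logarithm remains only on the quantity $\tau(X)$, which ignores the largest $s\exp(c_0L^{2/3})$ jumps and the fine texture of the image. We have not removed this last term, so we do not obtain the bound conjectured in \cite{NW} for all images. Nor do we prove that the exponents $1/4$ and $2/3$ are best possible.

The decay theorem is deterministic once the three properties in Proposition~\ref{prop:op} are available. It would be useful to verify them for structured measurements, and to find a substitute for level sets that covers the isotropic seminorm.

\appendix

\section{Proofs of lemmas and propositions}

\subsection{Proof of Lemma~\ref{lem:basic}}

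(i) In one dimension, the sequence of block means is the average of the $u$ subsequences obtained by taking every $u$th entry. Block averaging therefore does not increase the variation. It does not increase the $\ell_1$ norm either. So averaging along rows increases neither the horizontal nor the vertical part of $\tv Z$, and the same holds for columns. This proves the first bound.

Let $Z_Q$ be the mean of $Z$ on $Q$. Then $\tv{P_uZ}\le4u\sum_Q|Z_Q|\le4\|Z\|_1/u$. Summing over pairs of adjacent cells,
\[
\|\nabla P_uZ\|_2^2=u\sum_{Q\sim Q'}(Z_Q-Z_{Q'})^2\le8u\sum_QZ_Q^2\le\frac8u\|Z\|_2^2 .
\]

(ii) Let $v=\min(|Q\cap E|,|Q\setminus E|)$. Suppose that $\one_E$ is nonconstant on exactly $a$ rows and $b$ columns of $Q$, so that $\|\one_E\|_{TV(Q)}\ge a+b$. If $a=u$ or $b=u$, then $v\le u^2\le(a+b)^2$. Otherwise there are a constant row and a constant column, and all constant rows and columns carry the same value. The other value occupies at most $ab$ pixels, and again $v\le(a+b)^2$. Consequently
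\begin{equation}\label{eq:var}
\|(I-P_u)\one_E\|_{\ell_2(Q)}^2\le v\le\min\big(\|\one_E\|_{TV(Q)}^2,\ u\|\one_E\|_{TV(Q)}\big),
\end{equation}
where we also used $v\le u\sqrt v$. Summing over $Q$ completes the proof of (ii).

(iii) On $Q$ we have $Z=\int(I-P_u)\one_{\{Z>\theta\}}\,d\theta$. By \eqref{eq:var},
\[
\|Z\|_2\le\int\|\one_{\{Z>\theta\}}\|_{TV(Q)}\,d\theta=\|Z\|_{TV(Q)}.
\]
At either end of a row or column of $Q$, the value $|Z|$ is at most the mean of $|Z|$ on that line plus the variation along it. The edges of $\Z^2$ leaving $Q$ therefore contribute at most $4\|Z\|_1/u+2\|Z\|_{TV(Q)}$. Since $\|Z\|_1\le u\|Z\|_2$, this is at most $6\|Z\|_{TV(Q)}$. \qed

\subsection{Derivation of Proposition~\ref{prop:LS}}

Let $\Per_{\Z^2}(E)$ be the number of edges of $\Z^2$ leaving $E$. We use the following Gaussian form of the Leighton--Shor estimate, due to Ding and Wirth \cite{DW}. The version for arbitrary subsets stated here is contained in \cite[Section 2.2 and Theorem 2.2]{Zhang}. For $q\ge4$ and independent standard Gaussians $g_x$, the variable
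\[
\Gamma=\max_{\emptyset\ne E\subseteq\{1,\dots,q\}^2}\frac{|\sum_{x\in E}g_x|}{\Per_{\Z^2}(E)}
\qquad\text{satisfies}\qquad\E\,\Gamma\lesssim(\log q)^{3/4}.
\]
Write a mean-zero image as $Z=\int_0^\infty(\one_{\{Z>\theta\}}-\one_{\{Z<-\theta\}})\,d\theta$. The perimeters in $\Z^2$ of these level sets integrate to the total variation of the extension of $Z$ by zero. Lemma~\ref{lem:basic}(iii) then gives $\ip gZ\le7\Gamma\tv Z$, so $\kappa(q)\le7\,\E\Gamma$. The same lemma gives $\kappa(2)\le\E\|g\|_2\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:coarse}}

(i) Suppose that $W$ is a component of $E$ or of its complement with $|W|\le9\rho^2$. Replacing $E$ by $E\triangle W$ sets the entries of $\nabla\one_E$ on $\partial W$ to zero and leaves the others unchanged. The perimeter drops by $\Per(W)$. As $9\rho^2\le N^2/2$, Lemma~\ref{lem:basic}(ii) applied to the whole grid gives
\[
|W|\le3\rho\sqrt{|W|}\le3\rho\Per(W).
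\]
Repeat this step until the set is $\rho$-coarse. The process ends because the perimeter strictly decreases, and the bounds on $|W|$ add up to the claim.

(ii) Let the $\rho$-cell $Q$ meet both $E$ and its complement. For $1\le j\le\rho$, consider the ring of pixels at $\ell_\infty$ distance exactly $j$ from $Q$. It is a square frame, or three sides of one, or two adjacent sides of one, so it is connected. The cell and its rings contain at most $9\rho^2$ pixels. Every component of $E$ or of its complement that meets $Q$ must therefore cross all the rings. Hence each of the $\rho$ rings contains an edge of $\partial E$. A given edge is counted in this way for at most nine cells $Q$. \qed

\subsection{Proof of Proposition~\ref{prop:op}}

In this subsection, implied constants do not depend on $C_0$ or $c_0$, and $L$ is large in terms of both. We use the following standard facts \cite{Gor,LT}. Here $g$ is a standard Gaussian vector, $G$ is a standard Gaussian matrix with $m$ rows, $w(\mathcal S)=\E\sup_{Z\in\mathcal S}\ip gZ$, and $x\ge0$.
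\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\Prob(f(g)<\E f(g)-x)\le e^{-x^2/2}$. If $\Prob(g\in\mathcal K)\ge1/2$, then $\Prob(\operatorname{dist}(g,\mathcal K)>x)\le e^{-x^2/2}$.
\item[(G2)] If $\mathcal S$ lies in the unit sphere, then $\inf_{\mathcal S}\|GZ\|_2\ge\sqrt{m-1}-w(\mathcal S)-x$ with probability at least $1-e^{-x^2/2}$.
\item[(G3)] If $\mathcal S$ lies in the centered ball of radius $b$, then $\sup_{\mathcal S}\|GZ\|_2\le w(\mathcal S)+(\sqrt m+x)b$ with probability at least $1-e^{-x^2/2}$.
\end{itemize}

Let $u\le u'\le N$ be powers of two. The range of $P_u-P_{u'}$ is the orthogonal sum of spaces $H_Q$ indexed by the $u'$-cells. Here $H_Q$ consists of the mean-zero images supported in $Q$ that are constant on $u$-cells. Put
\[
\|V\|_Q=\sup\{\ip VZ:Z\in H_Q,\ \|Z\|_{TV(Q)}\le1\}.
\]
By Lemma~\ref{lem:basic}(iii), $\|V\|_Q$ is at most the Euclidean norm of the projection of $V$ onto $H_Q$, and $\|V\|_Q\le7\|V\|_*$. Replacing each $u$-cell by a single pixel with $u$ times its value preserves both $\|Z\|_2$ and $\|Z\|_{TV(Q)}$. Hence $\E\|g\|_Q=\kappa(u'/u)$. The same identification shows that $\kappa$ is nondecreasing.

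\begin{lemma}\label{lem:width}
Let $\mathcal S$ be a set of images in the range of $P_u-P_{u'}$, all supported in a fixed union of at most $n$ of the $u'$-cells. Suppose that $\tv Z\le a$ and $\|Z\|_2\le b$ on $\mathcal S$. Then for all $x\ge0$,
\[
w(\mathcal S)\le\big(2\kappa(u'/u)+x\big)a+\sqrt{2n}\,e^{-x^2/4}\,b .
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(u'/u)$, and let $g_Q$ be the projection of $g$ onto $H_Q$. By Markov's inequality, $g_Q$ lies in $\{V\in H_Q:\|V\|_Q\le2\kappa\}$ with probability at least $1/2$. Let $d_Q$ be its distance from this set. We can split $g_Q=g_Q'+g_Q''$ with $\|g'_Q\|_Q\le2\kappa+x$ and $\|g''_Q\|_2=(d_Q-x)_+$. By (G1),
\[
\E\|g_Q''\|_2^2\le\int_0^\infty2y\,e^{-(x+y)^2/2}\,dy\le2e^{-x^2/2}.
\]
For $Z\in\mathcal S$ we have $\ip gZ\le(2\kappa+x)a+b(\sum_Q\|g''_Q\|_2^2)^{1/2}$, where the sum has at most $n$ terms. Taking expectations proves the lemma.
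\end{proof}

\paragraph{Part (a).}
Let $\mathcal S$ be the set of unit vectors $Z$ in the range of $\Pi_i$ with $\tv Z\le c_1\lambda_i$, where $c_1$ is a small universal constant. We apply Lemma~\ref{lem:width} with $n=N^2$ and $x=2\sqrt L$, for which $\sqrt{2n}\,e^{-x^2/4}\le\sqrt s$.

If $i<J$, then $\kappa(q_i)\lesssim\sqrt L$ by \eqref{eq:scales} and Proposition~\ref{prop:LS}, and the lemma applies directly. If $i=J$, put $u_l=\min(N,r_JR^l)$ and write
\[
\Pi_J=\sum_{l=0}^3(P_{u_l}-P_{u_{l+1}})+P_{u_4}.
\]
Each of the four differences at most doubles the total variation, and $\kappa(u_{l+1}/u_l)\le\kappa(R)\le\gamma_J$. The range of $P_{u_4}$ has dimension at most $\max(1,N^2e^{-L})\le s$. In both cases we obtain
\[
w(\mathcal S)\le Cc_1\lambda_i\gamma_i+5\sqrt s\le\sqrt{m_i}/4
\]
for $c_1$ small and $L$ large. By (G2), $\|\A_iZ\|_2\ge1/4$ on $\mathcal S$, except with probability $e^{-m_i/32}$. By homogeneity, every $Z$ in the range of $\Pi_i$ then satisfies
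\[
\|Z\|_2\le4\|\A_iZ\|_2+(c_1\lambda_i)^{-1}\tv Z .
\]
For a general image $Z$, apply this to $\Pi_iZ=(I-\Lambda_{i+1})\Lambda_iZ$, whose total variation is at most $2\tv{\Lambda_iZ}$.

\paragraph{Part (b).}
Take $u=r_i$. Take $u'=r_{i+1}$ if $i<J$, and $u'=r_JR$ if $i=J$. Each $H_Q$ lies in the range of $\Pi_i$ and has dimension at most $R^2$. By \eqref{eq:scales}, $u'\le2e^{3L/16}$, so the number of $u'$-cells is $n=N^2/u'^2\ge se^{L/2}$. We first show that
\begin{equation}\label{eq:small}
\Prob\big(\|g\|_Q\ge\gamma_i/6\big)\ge e^{-L/4}.
\end{equation}
Let $h\in H_Q$ equal $1/u'$ on the left half of $Q$ and $-1/u'$ on the right half. Then $\|h\|_2=1$ and $\|h\|_{TV(Q)}=2$, so $\|g\|_Q\ge|\ip gh|/2$. For large $L$, this exceeds $\sqrt L/4$ with probability at least $e^{-L/4}$. That proves \eqref{eq:small} when $\gamma_i\le\sqrt{2L}$. Otherwise $i=J\ge2$, and the minimality of $J$ gives $2\sqrt L\le\gamma_J<\sqrt2\,\kappa(R)$. By (G1), $\|g\|_Q\ge\kappa(R)-2\ge\gamma_J/6$ with probability at least $1/2$.

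Choose an $e^{-L}$-net of the unit sphere of $\R^{m_i}$ with at most $(3e^L)^{m_i}$ points. For a net point $z'$, the image $G_i^*z'$ is standard Gaussian, and its projections onto the spaces $H_Q$ are independent. By \eqref{eq:small} and the Chernoff bound, at least $ne^{-L/4}/2$ cells satisfy $\|G_i^*z'\|_Q\ge\gamma_i/6$, except with probability $\exp(-se^{L/4}/8)$. Since $m_i\le2C_0sL$, this holds at all net points except with probability $e^{-m_i}$. Also $m_i\le n$, so by (G3) the restriction of $G_i$ to $\bigoplus_QH_Q$ has norm at most $3R\sqrt n$, except with probability $e^{-m_i/2}$.

Suppose that both events occur. Let $z$ be a unit vector and $z'$ a nearest net point. Then
\[
\sum_Q\|G_i^*(z-z')\|_Q^2\le9R^2ne^{-2L}.
\]
Among the cells found for $z'$, there is thus one with $\|G_i^*(z-z')\|_Q^2\le18R^2e^{L/4-2L}\le1$. For this cell,
\[
7\sqrt{m_i}\,\|\A_i^*z\|_*\ge\|\Pi_iG_i^*z\|_Q=\|G_i^*z\|_Q\ge\gamma_i/6-1\ge\gamma_i/7 .
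\]
As $m_i\le2\lambda_i^2\gamma_i^2$, we conclude that $\|\A_i^*z\|_*\ge1/(70\lambda_i)$.

\paragraph{Part (c).}
Let $i<J$ and $\rho=Kr_{i+1}$. For an integer $k\ge1$ and a union $\Omega$ of at most $9k$ of the $\rho$-cells, let $\mathcal S_{k,\Omega}$ consist of the images $Z$ in the range of $\Pi_i$ that are supported in $\Omega$ and satisfy
\[
\tv Z\le2k\rho,\qquad\|Z\|_2\le b_k:=\sqrt{r_{i+1}k\rho}.
\]
The set $\Omega$ contains at most $9kK^2$ of the $r_{i+1}$-cells. Lemma~\ref{lem:width} with $x=2\sqrt{\log K}$, Proposition~\ref{prop:LS} and the inequality $q_i\ge K^2$ give
\[
w(\mathcal S_{k,\Omega})\lesssim(\log q_i)^{3/4}k\rho+\sqrt k\,b_k .
\]
For given $k$, the number of sets $\Omega$ is at most
\[
\sum_{j\le9k}\binom{N^2}j\le e^{9kL}(1+e^{-L})^{N^2}\le e^{9kL+s}.
\]
Apply (G3) to each $\mathcal S_{k,\Omega}$ with $x^2=20kL+4m_i$. Since $s\le m_i$, the failure probabilities sum to at most $\sum_{k\ge1}e^{-kL-m_i}\le e^{-m_i}$. Note also that $\sqrt{kL}\,b_k=k\rho\sqrt{L/K}\le k\rho$. Outside the failure event we therefore have
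\begin{equation}\label{eq:Sk}
\|G_iZ\|_2\lesssim\sqrt{m_i}\,b_k+(\log q_i)^{3/4}k\rho\qquad\text{for all }k,\ \Omega\text{ and }Z\in\mathcal S_{k,\Omega}.
\end{equation}

Now let $E$ be $\rho$-coarse. If $E$ is empty or is the whole grid, then $\Pi_i\one_E=0$. Otherwise $\Per(E)\ge3\rho$ by Lemma~\ref{lem:basic}(ii), and $k=\lceil\Per(E)/\rho\rceil$ satisfies $\Per(E)\le k\rho\le2\Per(E)$. The image $\Pi_i\one_E$ vanishes on every $\rho$-cell where $\one_E$ is constant. By Lemma~\ref{lem:coarse}(ii), it is supported in at most $9k$ of the $\rho$-cells. Lemma~\ref{lem:basic} gives
\[
\tv{\Pi_i\one_E}\le2k\rho,\qquad\|\Pi_i\one_E\|_2\le\|(I-P_{r_{i+1}})\one_E\|_2\le b_k .
\]
So \eqref{eq:Sk} applies to $\Pi_i\one_E$. Dividing by $\sqrt{m_i}\ge\lambda_i\sqrt L$ proves (c).

\medskip
The three parts fail with total probability at most $4\sum_{i=0}^Je^{-m_i/32}$. Since $m_i\gtrsim s\sqrt L$ and $J\lesssim\log L$, this is at most $\exp(-cs\sqrt L)$ for large $L$. \qed

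\end{document}
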